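# Tie-Breaking Depth and the Minimax Regret Exponent under Joint Margin–Overlap Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how ties between optimal treatments affect offline policy learning with $K$ arms, bounded outcomes and known propensities. The laws satisfy the margin and joint overlap-decay conditions of CausalSmith [2026], with exponents $\alpha$ and $\gamma$, imposed here over the whole range of contrasts. That paper's zero-effect convention is dropped. Instead, the policy class contains an optimal policy that resolves ties by a known rule. We attach to each rule a combinatorial depth $k\in\{1,\dots,K-1,\infty\}$. For single-valued rules, sufficiently rich finite-VC policy classes and class constants that are not too small, the minimax regret is $n^{-r}$ up to logarithms, where

$$\frac1r=\max\left\{2-\Big(\frac{\alpha}{1+\alpha}\Big)^{k}\Big(1-\frac{\gamma}{1+\alpha}\Big),\ 1+\gamma\right\}.$$

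Every depth occurs, and choosing the midpoint of a plateau of optimal doses has depth $K-1$. For $\alpha>0$ and small $\gamma$, a single-valued rule defined on all ties preserves the exponent of CausalSmith [2026] exactly when it is a priority order. With three arms, the priority orders are also the only such rules under which a learner can adapt to unknown $(\alpha,\gamma)$ without a polynomial loss.

## 1 Introduction

Treatment choice from data is judged by the welfare lost relative to the best assignment [Manski, 2004]. This loss can decay faster than $n^{-1/2}$ when the policy class contains an optimal rule and few individuals have small treatment contrasts [Kitagawa and Tetenov, 2018]. CausalSmith [2026], called the source paper below, allows overlap to weaken where contrasts are small. For two arms it proves a regret lower bound of order $n^{-r_\star}$, with

$$r_\star=\frac{1+\alpha}{2+\alpha+\alpha\gamma/(1+\alpha)}.$$

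Two provisions in the source paper concern exact ties. Its oracle treats when the contrast is zero. Its zero-effect convention requires that ties have probability zero, or that all policies agree on them. Neither provision seems important, since a decision between tied optimal arms costs nothing. We ask how far $r_\star$ extends when ties are allowed and there are several arms, for example doses whose benefit reaches a plateau.

The answer depends on *which* optimal policy is assumed to lie in the class. Take $\alpha=1$, strict overlap and known propensities, and suppose that each individual's optimal doses form an interval.

- If the class contains the lowest optimal dose, as a function of the covariates, the minimax exponent is the usual $2/3$.
- If it contains the midpoint of the optimal doses, the exponent is $4/7$ with three doses, $8/15$ with four, and $2^{K-1}/(2^K-1)$ with $K$.

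The loss, the margin condition and the policy class are the same in both problems. Trees with one split on $[0,1]$ already show the difference.

The three-dose case explains the mechanism. The midpoint, rounded down, selects dose 1 from $\{1,2\}$ and dose 2 from $\{1,2,3\}$. Consider two populations on a block of mass about $\epsilon^{1/4}$.

- In the first, doses 1 and 2 tie for most individuals, and dose 3 is worse by $\epsilon^{1/4}$. On a subset of mass $\epsilon$, dose 2 is much worse than dose 1.
- In the second, all doses tie for most individuals. On a subset of mass $\epsilon^{1/2}$, dose 1 is worse by $\epsilon^{1/2}$ and dose 3 is much worse.

Both populations obey the margin condition, and the total shortfall of dose 3 has order $\epsilon^{1/2}$ in each. If the subsets are scattered at random, the learner must detect a welfare difference $\epsilon$ in noise of size $(\epsilon^{1/4}/n)^{1/2}$. This fails at $\epsilon=n^{-4/7}$. The margin condition is used twice, once by each population. The *depth* of a tie rule counts how many times it can be used.

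Theorem 1 gives a lower bound for every tie rule, including set-valued ones, and every $\alpha,\gamma\ge0$. Theorem 2 matches it up to logarithms under the assumptions of Section 3. Theorem 3 concerns adaptation. At depth one, a single estimator attains the exponent for all $(\alpha,\gamma)$. For single-valued three-arm rules of depth two, there are two law classes with the same exponent whose union has a strictly smaller one.

Section 2 reviews earlier work, and Section 3 defines the model and the depth. Sections 4 and 5 give the lower and upper bounds. Section 6 treats adaptation, and Section 7 states the limitations. Proofs are in the appendices.

## 2 Related Literature

Three strands of work are relevant: fast rates under a margin condition, the treatment of ties, and learning under weak overlap.

The exponent $(1+\alpha)/(2+\alpha)$ comes from classification [Tsybakov, 2004, Massart and Nédélec, 2006]. Hanneke et al. [2026] give bounds for binary VC classes that are sharp up to constants. Kitagawa and Tetenov [2018] obtain the same exponent for treatment choice. The closest multi-action result is that of Hu et al. [2022], whose margin condition we use. They establish this exponent for classes of finite Natarajan dimension, and their upper bound for empirical risk minimization assumes an almost surely unique optimal action.

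Ties are permitted in analyses of plug-in rules, which rely on an accurate regression estimate [Audibert and Tsybakov, 2007, Luedtke and Chambaz, 2017]. The plug-in policies of Hu et al. [2022] break ties by a fixed ordering. Mallik et al. [2011] use tests to locate the point where a regression leaves a flat baseline, a problem that resembles our depth-one case. Ji et al. [2026] study bandits with several optimal arms, where the number of such arms matters. We know of no earlier result in which the tie rule produces exponents strictly between $1/2$ and the usual margin exponent.

For weak overlap, the source paper introduces the joint condition used here and analyzes a clipped doubly robust rule with supplied nuisances. Liu et al. [2026] also study clipping. Table 1 lists the closest comparisons.

Table 1: Closest comparisons

| Reference | Ties | Relation to this paper |
|---|---|---|
| CausalSmith [2026] | Null, or common to all policies | Its $1/r_\star$ is the first branch of our formula at depth one. |
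| Hu et al. [2022] | Excluded in the fast rate for empirical risk minimization | Their exponent is ours at depth one and $\gamma=0$. |
| Luedtke and Chambaz [2017] | Allowed | Their bounds concern a fixed law or a plug-in rule. |

Several tools are borrowed. Hiding random labels on a large set is used for misspecified classification by Ben-David and Urner [2014]; see also Bousquet and Zhivotovskiy [2019]. Our estimator checks candidates on pairwise comparison sets, in the manner of Yatracos [1985]. The link between priority orders and the weak axiom of revealed preference is classical [Arrow, 1959]. Two other results are analogous to ours. Exponents compound along a chain of faces in the error bounds of Sturm [2000], and adaptation fails polynomially in multitask learning [Hanneke and Kpotufe, 2022].

## 3 Setup and Assumptions

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. One observation is $O=(X,A,Y)\in\mathcal X\times\mathcal A\times[-1,1]$, and points of $\mathcal X$ are measurable. Write

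$$e_j(x)=P(A=j\mid X=x),\qquad p(x)=\min_j e_j(x),\qquad \mu_j(x)=E_P[Y\mid A=j,X=x].$$

The gap of arm $j$, the set of optimal arms and the smallest positive gap are

$$\Delta_j=\max_i\mu_i-\mu_j,\qquad S_P=\{j:\Delta_j=0\},\qquad \Delta=\min_{j\notin S_P}\Delta_j,$$

with $\Delta=\infty$ when all arms tie. The regret of a policy $\pi:\mathcal X\to\mathcal A$ is $R_P(\pi)=E_P[\Delta_{\pi(X)}(X)]$.

**Assumption 1** (Sampling). *The $n$ observations are i.i.d. from $P$, $p(X)>0$ almost surely, and the learner is given $e_1,\dots,e_K$.*

**Assumption 2** (Margin). *For $0<u\le2$, $P\{\Delta(X)\le u\}\le C_mu^\alpha$. Here $\alpha\ge0$.*

**Assumption 3** (Overlap decay). *If $\gamma>0$, then for $0<u\le2$ and $0<v\le c_ou^\gamma$,*
$$P\{p(X)\le v,\ \Delta(X)\le u\}\le C_ou^\alpha v^{1/\gamma}.$$
*If $\gamma=0$, then $p(X)\ge\underline p$ almost surely.*

The constants $C_m,C_o,c_o,\underline p$ are positive. We call them *normalized* if $C_m\ge2$, and either $C_o\ge2K^{1/\gamma}$ (for $\gamma>0$) or $\underline p\le1/K$ (for $\gamma=0$). Normalization is needed only for lower bounds.

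For $K=2$ these are the source paper's conditions, except that it imposes them only for $u\le u_0$, where $u_0<2$. Some extension is necessary for a general upper bound. If $\gamma>0$ and $u_0<1$, the two laws with $\mu_1\equiv0$ and $\mu_2\equiv\pm1$ meet the windowed conditions vacuously, and they become indistinguishable as $e_2\to0$.

**Definition 1** (Tie rule). *A tie rule $\chi$ assigns to each nonempty $S\subseteq\mathcal A$ a subset $\chi(S)\subseteq S$, with $\chi(\{j\})=\{j\}$. It is single-valued if $|\chi(S)|\le1$ for all $S$, and complete if $\chi(S)\neq\emptyset$ for all $S$. A priority rule selects the first element of $S$ in a fixed ordering of $\mathcal A$.*

**Assumption 4** (Oracle inclusion). *Some $\pi^\star$ in the policy class $\Pi$ satisfies $\pi^\star(X)\in\chi(S_P(X))$ almost surely.*

Setting $\chi(S)=\emptyset$ forbids the tie $S$. Setting $\chi(S)=S$ for all $S$ asks only that some optimal policy lie in $\Pi$. The source paper's oracle follows a priority rule.

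**Assumption 5** (Finite-VC class). *The policies in $\Pi$ are measurable. For each $j$, the sets $\{\pi=j\}$, $\pi\in\Pi$, have VC dimension at most $d$, where $d\ge1$. Every policy is a pointwise limit of a sequence from a fixed enumerated subclass $\Pi_0$.*

**Assumption 6** (Richness). *For all $a\ne b$ there are $\pi_a,\pi_b\in\Pi$ that agree at some point and equal $a$ and $b$, respectively, on a common infinite set.*

Trees with one split on $[0,1]$ satisfy Assumptions 5 and 6.

**Definition 2** (Law class and minimax regret). *Let $\mathcal P^\chi_{\alpha,\gamma}$ consist of the laws satisfying Assumptions 1–4, and put*
$$M_n=\inf_{\widehat\pi}\sup_{P\in\mathcal P^\chi_{\alpha,\gamma}}E_PR_P(\widehat\pi).$$
*The infimum is over measurable estimators, which need not take values in $\Pi$.*

To define depth, add a dummy arm $0$ that is never optimal, and write $\mathcal A^+=\mathcal A\cup\{0\}$. Let $\mathcal F_a=\{S:a\in\chi(S)\}$ and

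$$\mathrm{cl}_a(T)=\bigcap\{S\in\mathcal F_a:S\supseteq T\},$$

where an empty intersection equals $\mathcal A^+$. If the rule selects $a$ and all arms of $T$ are optimal, then all arms of $\mathrm{cl}_a(T)$ are optimal. The dummy arm appears exactly when this premise is impossible.

**Definition 3** (Depth). *For $a\ne b$ set*
$$T_0=\{a,b\},\qquad T_{i+1}=\mathrm{cl}_a(T_i)\cup\mathrm{cl}_b(T_i),\qquad k(a,b)=\inf\{i:0\in T_i\}.$$
*The depth of $\chi$ is $k=\max_{a\ne b}k(a,b)$.*

**Definition 4** (Exponents). *Put $\kappa=\alpha/(1+\alpha)$ and $\sigma=\gamma/(1+\alpha)$, with the conventions $\kappa^\infty=0$ and $0^0=1$. Set $r=1/D$, where*
$$D=\begin{cases}\max\{2-\kappa^k(1-\sigma),\ 1+\gamma\},&|\chi(\mathcal A)|\le1,\\ 2+\gamma,&|\chi(\mathcal A)|\ge2.\end{cases}$$

**Proposition 1** (Structure of depth).

1. *A finite depth is at most $K-1$ and implies $|\chi(\mathcal A)|\le1$.*
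2. *A complete single-valued rule has depth one if and only if it is a priority rule.*
3. *A single-valued rule has finite depth if every $\mathcal F_a$ is closed under intersection. The converse holds when the rule is also complete.*
4. *Each depth $1,\dots,K-1$ is attained by a complete single-valued rule.*
5. *The midpoint rule, which selects $\lfloor(i+j)/2\rfloor$ from $\{i,\dots,j\}$ and forbids all other ties, has depth $K-1$.*
6. *For $K=3$, every single-valued rule has depth at most two. For $K\ge4$, selecting the lower median of every set has infinite depth.*

The proof is in Appendix A. With two arms the depth is $1$ or $\infty$, so the intermediate exponents require at least three arms.

## 4 Minimax Lower Bound

The lower bound compares two mixtures of individual types on one block. The rule selects $a$ for every type in the first mixture and $b$ for every type in the second.

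**Definition 5** (Witness scheme). *Fix $a\neq b$ and $\epsilon,\rho\in(0,1]$. A scheme consists of*

- *weights $G_j\in[\epsilon,1]$ for $j\in\mathcal A^+$, with $G_a=G_b=\epsilon$;*
- *for each side $s\in\{a,b\}$ and each type $j\in\mathcal A^+\setminus\{s\}$, a set $S^s_j\in\mathcal F_s$ with $j\notin S_j^s$.*

*Put*
$$G=\sum_{j\ne s}G_j,\qquad h=\frac{\epsilon}{2G},\qquad \theta^s_j=\min\big(\{1\}\cup\{G_l/G_j:l\in\mathcal A\setminus S^s_j\}\big).$$
*Side $s$ is $(\alpha,\gamma)$-admissible if every type with $S_j^s\ne\mathcal A$ satisfies*
$$G_j\le(\theta_j^s)^\alpha,\qquad G_j^\gamma\le\rho\max\{(\theta^s_j)^\gamma,\rho\}^\alpha.\tag{1}$$

The total $G$ does not depend on $s$, and $2\epsilon\le G\le K$. The number $\rho$ will set the propensity of arm $b$. The second inequality in (1) holds whenever $G_j^\sigma\le\rho$.

**Lemma 1** (Matched averages). *For every scheme there are vectors $\mu^{s,j}\in[-1,1]^K$ whose optimal set is $S^s_j$ and whose positive gaps are at least $\theta^s_j/(4K)$. They can be chosen so that the averages $\bar\mu^s=\sum_{j\ne s}(G_j/G)\mu^{s,j}$ satisfy*
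$$\bar\mu^a_b=-h,\qquad\bar\mu^b_b=h,\qquad \bar\mu^a_a=\bar\mu^b_a=0,\qquad \bar\mu_l^a=\bar\mu^b_l\le0\quad(l\notin\{a,b\}).$$

Only arm $b$ distinguishes the averages, so only that arm needs to be rare.

**Lemma 2** (Hidden types). *Suppose Assumption 6 holds. For $s\in\{a,b\}$, let $\mathcal P_s=\mathcal P^\chi_{\alpha_s,\gamma_s}$ have normalized constants. Suppose each side $s$ of a scheme is $(\alpha_s,\gamma_s)$-admissible, and $n\rho\epsilon^2\le G$. Then every estimator, even one that is also given $P_X$, satisfies*
$$\sup_{P\in\mathcal P_a\cup\mathcal P_b}E_PR_P(\widehat\pi)\ge c\,\epsilon.$$
*Here $c>0$ depends only on $K$ and the parameters and constants of the two classes.*

The main scheme gives weight $\epsilon^{\kappa^i}$ to an arm that first appears in $T_i$. The block then has mass of order $\epsilon^{\kappa^k}$, while the welfare at stake remains of order $\epsilon$.

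**Theorem 1** (Minimax lower bound). *Suppose Assumption 6 holds and the constants are normalized. For every tie rule and all $\alpha,\gamma\ge0$, there is $c>0$ such that*
$$M_n\ge c\,n^{-r}\qquad\text{for all }n\ge1.$$

The proofs for this section are in Appendix B.

## 5 Analysis of a Profile-Checking Rule

The estimator accepts a policy when its estimated arm totals are compatible with that policy being the oracle. We first describe the compatible totals.

For $q\in(0,1]$, put $z=q^{1/\gamma}$ if $\gamma>0$, and $z=1$ if $\gamma=0$. Define

$$\Phi_z(g)=\min\big\{g^\kappa,\ \max(z^{1+\alpha},\,z^{1-\kappa}g^\kappa)\big\},\qquad g\ge0.$$

This function is continuous and nondecreasing. It satisfies

$$\Phi_z(Cg)\le C\Phi_z(g)\quad(C\ge1),\qquad g\le\Phi_z(g)\le z\quad(g\le z).\tag{2}$$

Write $\Phi_z^i$ for its $i$-fold composition. Set $L=1+2^\alpha L_0$, where $L_0=C_m$ if $\gamma=0$, and $L_0=\max(C_m,C_o)\max(1,c_o^{-1/\gamma})^{1+\alpha}$ otherwise.

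**Definition 6** (Profiles). *Let $\mathcal K_{a,q}$ be the set of $(m,V_1,\dots,V_K)\in[0,1]\times[-1,1]^K$ such that $g_0=m$ and $g_j=V_a-V_j$ satisfy:*

- *(P1) $0\le g_j\le2\min(m,Lz)$ for all $j\in\mathcal A$;*
- *(P2) $g_j\le2KL\,\Phi_z(\max_{i\in T}g_i)$ for all nonempty $T\subseteq\mathcal A$ and $j\in\mathrm{cl}_a(T)$;*
- *(P3) $m\le Lz$ if $a\notin\chi(\mathcal A)$.*

**Lemma 3** (Oracle profiles). *Let $P\in\mathcal P^\chi_{\alpha,\gamma}$. Then $P\{p\le q,\ S_P\ne\mathcal A\}\le Lz$. For every measurable $B\subseteq\{\pi^\star=a,\ p\le q\}$, the true profile*
$$m=P_X(B),\qquad V_j=\int_B\mu_j\,dP_X$$
*belongs to $\mathcal K_{a,q}$.*

A *cell of $\pi$ with labels $(a,b,q)$* is a set

$$B=\{\pi=a,\ \pi'=b,\ q/2<p\le q\},$$

where $\pi'\in\Pi$, $a\ne b$, and $q=2^{-\ell}$ for an integer $0\le\ell\le\log_2n$. Let $P_n$ be the empirical measure and $W_j=\mathbf 1\{A=j\}Y/e_j(X)$. With $\delta=C_0d\log n/n$, define for each cell

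$$\widehat m=P_n\mathbf 1_B,\qquad \widehat V_j=P_n(\mathbf 1_BW_j),\qquad \widehat w=\sqrt{\delta(\widehat m+\delta)/q}+\delta/q.$$

A profile *fits* the cell if $\widehat m\le2m+\delta$ and $|\widehat V_j-V_j|\le\widehat w$ for all $j$.

**Lemma 4** (Uniform fit). *Suppose Assumptions 1 and 5 hold and $n\ge2$. There is $C_0=C_0(K)$ such that the following holds with probability at least $1-1/n$. Every cell of every policy is fitted by its true profile and has $m\le2(\widehat m+\delta)$.*

**Definition 7** (Profile-checking rule). *Accept $\pi$ if each of its cells, with labels $(a,b,q)$, is fitted by some element of $\mathcal K_{a,q}$. Let $\widehat\pi_n$ be the first accepted policy in $\Pi_0$, or the first policy in $\Pi_0$ if none is accepted.*

The next two lemmas control a cell on which two accepted policies disagree. For $0<t\le z$, put

$$\Psi(t)=\begin{cases}\Phi_z^k(t),&k<\infty,\\ z,&k=\infty,\ |\chi(\mathcal A)|\le1,\\ 1,&|\chi(\mathcal A)|\ge2.\end{cases}$$

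From here on, $C$ denotes constants depending only on $K,\alpha,\gamma$ and the class constants.

**Lemma 5** (Alternation). *Suppose $(m,V)\in\mathcal K_{a,q}$ and $(m',V')\in\mathcal K_{b,q}$ fit the same cell, with $a\ne b$. Put $t=\min(4\widehat w,z)$. Then*
$$V_a-V_b\le Ct,\qquad\min(m,m')\le C\Psi(t).$$

**Lemma 6** (Balance). *Let $\delta\le1$, and let $q\ge\underline p$ if $\gamma=0$. Put $t=\min(4\widehat w,z)$. If $\widehat m\le C\Psi(t)+\delta$, then $t\le C'\delta^r$ for another such constant $C'$.*

**Theorem 2** (Matching upper bound). *Suppose Assumption 5 holds. For every tie rule, all $\alpha,\gamma\ge0$ and all $n\ge2$, the estimator $\widehat\pi_n$ is measurable and $\Pi$-valued, and*
$$\sup_{P\in\mathcal P^\chi_{\alpha,\gamma}}E_PR_P(\widehat\pi_n)\le C\Big(\frac{d\log n}{n}\Big)^{r}\log n.$$

The two theorems show how far the source paper's exponent extends. Put $\gamma_\star(\alpha)=(1+\alpha)/(1+\alpha+\alpha^2)$.

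**Corollary 1** (Range of the source exponent). *Under Assumptions 5 and 6 with normalized constants, $M_n=n^{-r+o(1)}$. Suppose also that $\alpha>0$.*

1. *If $\gamma\le\gamma_\star(\alpha)$, then $r$ is strictly decreasing in the depth. A complete single-valued rule has $r=r_\star$ if and only if it is a priority rule.*
2. *If $\gamma>\gamma_\star(\alpha)$, then $r<r_\star$ for every rule, including the rule that forbids all ties.*
3. *We have $r>1/2$ if and only if $\gamma<1$ and the depth is finite.*

The proofs for this section are in Appendix C.

## 6 Adaptation to Margin and Overlap

The profile-checking rule uses $(\alpha,\gamma)$. At depth one this can be avoided, because one of the two competing policies controls each cell by itself. At depth two, the first step of Definition 3 can use one law's margin while the second uses the other law's overlap.

**Theorem 3** (Adaptation).

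1. *Suppose $\chi$ has depth one and Assumption 5 holds. There is a $\Pi$-valued estimator that does not use $\alpha$, $\gamma$ or the class constants and that satisfies the bound of Theorem 2 for all of their values.*
2. *Suppose $K=3$, $\chi$ is single-valued with depth two, and Assumption 6 holds. Let $\alpha_2>0$ and $0<\gamma_2\le\gamma_\star(\alpha_2)$. There are $\alpha_1\in(0,\alpha_2)$ and $\gamma_1>0$ such that both parameter pairs have the same exponent $r$ and, for normalized constants,*
$$\inf_{\widehat\pi}\ \sup_{P\in\mathcal P^\chi_{\alpha_1,\gamma_1}\cup\mathcal P^\chi_{\alpha_2,\gamma_2}}E_PR_P(\widehat\pi)\ge c\,n^{-r'},\qquad r'=\frac1{2-\kappa_1\kappa_2(1-\sigma_2)}<r.$$

The proof is in Appendix D. By Proposition 1, the two parts cover all single-valued three-arm rules. Among the complete ones, adaptation up to logarithms is possible exactly for the priority rules.

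## 7 Discussion, Limitations, and Open Question

Oracle inclusion says that some function of the optimal set is simple. For a priority rule, a disagreement between two candidates forces one of them to assert a strict preference, and the margin condition applies at once. For other rules, both candidates may assert a tie. Their claims must then be separated through the remaining arms, and each round multiplies the exponent $\kappa$ into the bound again.

The results have four main limitations.

- The upper bounds assume known propensities and a known tie rule. They leave a logarithmic gap and make no claim about computation.
- The lower bounds use irregular regression functions, which the source paper's class permits. Smoothness or accurate supplied regressions can change the rate.
- The source paper's question about estimated nuisances is not addressed.
- The impossibility of adaptation is proved only for three arms.

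The last point leaves an open question: which rules with $K\ge4$ and finite depth above one permit adaptation? The answer may depend on which side makes progress at each step of Definition 3, and depth alone does not record this.

# Appendices

## A Combinatorics of Tie Rules

*Proof of Proposition 1.* Each $\mathrm{cl}_a$ is monotone and satisfies $T\subseteq\mathrm{cl}_a(T)$. Hence $k(a,b)=\infty$ exactly when some $T$ with $\{a,b\}\subseteq T\subseteq\mathcal A$ is fixed by both $\mathrm{cl}_a$ and $\mathrm{cl}_b$.

1. If $k(a,b)=i<\infty$, then $T_0,\dots,T_{i-1}$ increase strictly inside $\mathcal A$, so $i+1\le K$. If $a,b\in\chi(\mathcal A)$, both closures fix $\mathcal A$.

2. Depth one means that, for each pair of arms, one of them is never selected from a set containing both. Priority rules have this property. Conversely, let $a_i$ be the arm selected from $\mathcal A\setminus\{a_1,\dots,a_{i-1}\}$. Suppose that $a_i$ is the first element of $S$ in this ordering but $b\ne a_i$ is selected from $S$. Then $b$ is selected from $S$ and $a_i$ is selected from $\{a_i,\dots,a_K\}\supseteq S$. So the depth exceeds one.

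3. If $\mathcal F_a$ and $\mathcal F_b$ are closed under intersection, a common fixed set $T\subseteq\mathcal A$ belongs to both. This contradicts single-valuedness. Conversely, suppose $S,S'\in\mathcal F_a$ and $b\ne a$ is selected from $S\cap S'$. Then both closures fix $S\cap S'$, which contains $a$ and $b$.

4. Fix $k\le K-1$ and write $[j]=\{1,\dots,j\}$. For $2\le j\le k+1$, select $1$ from $[j]$ if $j$ is odd and $2$ if $j$ is even. From every other set select the maximum. The pair $(1,2)$ has $T_i=[i+2]$ for $i<k$ and $0\in T_k$.

   Now let $a<b$ with $b\ge3$. If $a\ge3$ or $b>k+1$, then $k(a,b)=1$. Otherwise $k\ge2$ and $T_1\supseteq[b]$. No member of $\mathcal F_b$ contains $[b]$, so $k(a,b)\le2$.

5. Each $\mathcal F_a$ is a chain, so the depth is at most $K-1$ by parts 3 and 1. Take $a=\lfloor K/2\rfloor$ and $b=a+1$. The intervals
$$I_{2i}=\{a-i,\dots,a+1+i\},\qquad I_{2i+1}=\{a-i,\dots,a+2+i\}$$
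increase from $I_0=T_0$ to $I_{K-2}=\mathcal A$. They lie alternately in $\mathcal F_a$ and $\mathcal F_b$. By induction $T_i\subseteq I_i$ for $i\le K-2$, so $0\notin T_{K-2}$.

6. Let $K=3$. One of $a,b$ is not selected from $\{a,b\}$, so $T_1\supseteq\mathcal A$. One of them is not selected from $\mathcal A$, so $0\in T_2$. For $K\ge4$, the lower median selects $2$ from $\{1,2,3\}$ and from $\{1,2,4\}$, but selects $1$ from their intersection. Part 3 applies. □

## B Proofs of the Lower Bounds

*Proof of Lemma 1.* Fix a side $s$. For $l\in\mathcal A\setminus\{s\}$ set the target $H_l=G_l/2$, except that $H_l=(G_l+\epsilon)/2$ when $s=b$ and $l\ne a$. In all cases $G_l/2\le H_l\le G_l$.

In type $j$, give gap $0$ to the arms in $S^s_j$. Give gap $\theta^s_j/(4K)$ to every other arm except arm $j$ itself.

Fix an arm $l\ne s$. By the definition of $\theta_j^s$, each type $j\ne l$ contributes at most $G_l/(4K)$ to the $G_j$-weighted sum of the gaps of arm $l$. These contributions total at most $G_l/4$. We can therefore choose the gap of arm $l$ in type $l$ from $[1/4,1]$ so that the weighted sum is exactly $H_l$.

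Let each mean be minus the gap on side $a$, and $h$ minus the gap on side $b$. Since $h\le1/4$, all means lie in $[-1,1]$. For $l\notin\{a,b\}$ both averages equal $-G_l/(2G)$. The averages of arms $a$ and $b$ are $(0,-h)$ on side $a$ and $(0,h)$ on side $b$. □

*Proof of Lemma 2.*

*Step 1: the laws.* Take $\pi_a,\pi_b$ from Assumption 6, and let $x_0$ be a point where they agree. Take a block of $N>n$ points on which they equal $a$ and $b$. For a small constant $\eta\le1/K$, spread mass $\eta G$ uniformly on the block and put the rest at $x_0$. Outcomes take the values $\pm1$.

At $x_0$ all propensities are $1/K$, arm $\pi_a(x_0)$ has mean $1$, and the other arms have mean $-1$. On the block $e_b=\rho/K$ and the other arms share the remainder equally, so $p=\rho/K$.

On side $s$, give each block point an independent type, equal to $j$ with probability $G_j/G$. A point of type $j$ has mean vector $\mu^{s,j}$. All resulting laws have the same propensities and the same $P_X$. Assumption 4 holds with $\pi^\star=\pi_s$.

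*Step 2: membership.* Call an assignment of types regular if each type $j$ has mass at most $2\eta G_j$. The probability of this tends to one as $N\to\infty$. Fix a regular assignment on side $s$, and drop the subscript on $(\alpha_s,\gamma_s)$.

The point $x_0$ has $\Delta=2$ and $p=1/K$. By normalization, it uses at most half of each probability bound in Assumptions 2 and 3. Types with $S^s_j=\mathcal A$ contribute to neither bound.

Any other type meets $\{\Delta\le u\}$ only if $\theta_j^s\le4Ku$. In that case (1) gives $G_j\le(4Ku)^\alpha$.

Let $\gamma>0$, and suppose the type meets $\{p\le v,\Delta\le u\}$ with $v\le c_ou^\gamma$. Then also $\rho\le Kv\le Kc_ou^\gamma$, so (1) gives

$$G_j\le\rho^{1/\gamma}\max(\theta^s_j,\rho^{1/\gamma})^\alpha\le Cv^{1/\gamma}u^\alpha.$$

If $\gamma=0$, then (1) forces $\rho=1$, so $p=1/K\ge\underline p$. There are $K$ types. A sufficiently small $\eta$, independent of the scheme and of $N$, therefore places every regular law of side $s$ in $\mathcal P_s$.

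*Step 3: testing.* Let $\bar P_s$ be the law with mean vector $\bar\mu^s$ throughout the block. The Kullback–Leibler divergence between $\pm1$ variables with means $-h$ and $h$ is at most $4h^2/(1-h^2)\le5h^2$. By Lemma 1,

$$\mathrm{KL}(\bar P_a^{\otimes n},\bar P_b^{\otimes n})\le n\,\eta G\,\frac\rho K\,5h^2=\frac{5\eta}{4K}\,\frac{n\rho\epsilon^2}{G}\le1.$$

We use the inequality $\int\min(dQ,dQ')\ge\frac12\exp\{-\mathrm{KL}(Q,Q')\}$ [Tsybakov, 2009, Lemma 2.6]. It shows that the two product laws share mass at least $1/6$.

*Step 4: regret.* Let $U$ be the event that no block point is sampled twice. Its complement has probability at most $n^2/N$. After averaging over types, the law of the sample restricted to $U$ equals $\bar P_s^{\otimes n}$ restricted to $U$. Given the sample, unsampled points keep their prior type distribution. The average regret on side $s$ is therefore at least

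$$\int_U\frac{\eta G}{N}\sum_{x\text{ unsampled}}\big(\bar\mu^s_s-\bar\mu^s_{\widehat\pi(x)}\big)\,d\bar P_s^{\otimes n},$$

where the sum is over block points. For every arm $l$, the numbers $\bar\mu^a_a-\bar\mu^a_l$ and $\bar\mu^b_b-\bar\mu^b_l$ are nonnegative and sum to at least $h$. So the two average regrets sum to at least

$$\eta Gh\,(1-n/N)\,(1/6-n^2/N).$$

Regret is at most 2, so irregular assignments contribute $o(1)$ as $N\to\infty$. Since $Gh=\epsilon/2$, the lemma holds with $c=\eta/24$. □

*Proof of Theorem 1.* We give four admissible schemes. Each satisfies $\rho\epsilon^2/G\le\epsilon^{E}$ for some $E>0$. Taking $\epsilon=n^{-1/E}$ in Lemma 2 then gives $M_n\ge cn^{-1/E}$.

*Scheme 1: any rule.* Take any pair, all $G_j=\epsilon$, all $S^s_j=\{s\}$, and $\rho=\epsilon^\gamma$. Every $\theta^s_j$ is 1, so (1) holds. Here $E=1+\gamma$.

*Scheme 2: distinct $a,b\in\chi(\mathcal A)$.* Modify Scheme 1 by setting $G_0=1$ and $S_0^s=\mathcal A$. Type 0 is exempt from (1). Here $E=2+\gamma$.

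*Scheme 3: infinite depth.* Choose $a,b$ and $T$, with $\{a,b\}\subseteq T\subseteq\mathcal A$, such that both closures fix $T$. For $j\in T$ take $G_j=\epsilon$ and $S_j^s=\{s\}$. For $j\notin T$ take $G_j=1$, and use $\mathrm{cl}_s(T)=T$ to choose $S_j^s\in\mathcal F_s$ containing $T$ but not $j$. Take $\rho=1$. Every $\theta_j^s$ is 1, so (1) holds. Here $E=2$.

*Scheme 4: finite depth $k$.* Choose a pair with $k(a,b)=k$, so that $T_k=\mathcal A^+$. Define the level of $j$ as the first $i$ with $j\in T_i$, and give it weight $G_j=\epsilon^{\kappa^i}$. The largest weight is $G_0=\epsilon^{\kappa^k}$.

At levels 0 and 1 take $S^s_j=\{s\}$. At level $i\ge2$ we have $j\notin T_{i-1}\supseteq\mathrm{cl}_s(T_{i-2})$. So we can choose $S^s_j\in\mathcal F_s$ containing $T_{i-2}$ but not $j$.

At level 0, $\theta^s_j=1$. At level $i\ge1$, every arm outside $S_j^s$ has level at least $i-1$. Since $\alpha(1-\kappa)=\kappa$,

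$$(\theta^s_j)^\alpha\ge\epsilon^{\alpha(\kappa^{i-1}-\kappa^i)}=\epsilon^{\kappa^i}=G_j.$$

Taking $\rho=G_0^\sigma$ gives the second inequality in (1). Here $E=2-\kappa^k(1-\sigma)$.

In each case of Definition 4, one of the available schemes has $E=D$. □

## C Proofs of the Upper Bound

*Proof of Lemma 3.* We first show that, for all $u>0$,

$$P\{p\le q,\ \Delta\le u\}\le L_0\min\{u^\alpha,\ z\max(u,z)^\alpha\}.\tag{3}$$

It suffices to consider $u\le2$. The first bound is Assumption 2, and it implies the second when $\gamma=0$. For $\gamma>0$ put $u'=\max(u,c_o^{-1/\gamma}z)$. If $u'\le2$, apply Assumption 3 at $(u',q)$. Otherwise $c_o^{-1/\gamma}z>1$, and the margin bound is at most $C_mc_o^{-1/\gamma}zu^\alpha$. This proves (3).

Taking $u=2$ proves the first assertion of the lemma. Since $g_j=\int_B\Delta_j\,dP_X$ and $\Delta_j\le2$, properties (P1) and (P3) follow.

Markov's inequality gives

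$$P_X(B\cap\{\Delta_i>0\})\le P\{p\le q,\Delta\le u\}+g_i/u.$$

For $g_i>0$, use (3) at $u=g_i^{1-\kappa}$ and at $u=(g_i/z)^{1-\kappa}$. This yields

$$P_X(B\cap\{\Delta_i>0\})\le L\Phi_z(g_i),\tag{4}$$

which is trivial when $g_i=0$.

Put $\Delta_0\equiv1$, and let $j\in\mathrm{cl}_a(T)$. Almost everywhere on $B$ we have $S_P\in\mathcal F_a$, so $T\subseteq S_P$ implies $j\in S_P$. Thus $\Delta_j\le2\sum_{i\in T}\mathbf 1\{\Delta_i>0\}$ almost everywhere on $B$. Integrating and applying (4) proves (P2). □

*Proof of Lemma 4.* We use the relative deviation inequalities of Vapnik and Chervonenkis [Boucheron et al., 2005, Theorem 5.1]. For a class of events with growth function $\mathbb S$, put $\zeta=4\{\log\mathbb S(2n)+\log(8n)\}/n$. With probability at least $1-1/n$, every event $F$ in the class satisfies

$$PF-P_nF\le\sqrt{\zeta PF},\qquad P_nF-PF\le\sqrt{\zeta P_nF}.$$

Hence $|P_nF-PF|\le\sqrt{\zeta PF}+\zeta$.

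Apply this to the events $\{X\in B\}$ and $\{X\in B,\ \pm W_j>v\}$, over all cells $B$, arms $j$ and thresholds $v\ge0$. Pointwise limits reduce this class to a countable one. Sauer's lemma gives $\zeta\le C(K)d\log n/n$. Choose $C_0$ so that $\delta\ge16\zeta$.

The events $\{X\in B\}$ give $|\widehat m-m|\le m/2+3\zeta/2$, which proves both mass inequalities. On $B$ we have $|W_j|\le2/q$, and $E[\mathbf 1_B|W_j|]\le m$. Integrate the deviation bound over $v\in[0,2/q]$ for each sign and apply Cauchy–Schwarz. This gives

$$|\widehat V_j-V_j|\le2\sqrt{2\zeta m/q}+4\zeta/q\le\widehat w.\qquad\square$$

*Proof of Lemma 5.* Write $g_j$ and $g'_j$ for the quantities of Definition 6 in the two profiles. Both profiles fit, so $|V_j-V'_j|\le2\widehat w$. By (P1), $V_a=\max_iV_i$ and $V'_b=\max_iV'_i$. Therefore

$$|g_j-g_j'|\le4\widehat w\qquad(j\in\mathcal A).\tag{5}$$

Since $g_a=g'_b=0$, we get $g_b,g'_a\le4\widehat w$. Together with (P1), this gives $g_b\le Ct$.

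The mass bound is trivial when $|\chi(\mathcal A)|\ge2$. Otherwise (P3) applies to one of the profiles and gives $\min(m,m')\le Lz$. This settles the case $k=\infty$. It also settles the case $t=z$, because $\Phi_z(z)=z$.

It remains to treat $k<\infty$ and $t=4\widehat w<z$. We claim that

$$\max(g_j,g_j')\le C\Phi_z^i(t)\qquad\text{for }j\in T_i,\ i<k(a,b).$$

The case $i=0$ was just proved. Suppose the claim holds for $i$. Each $j\in T_{i+1}$ lies in $\mathrm{cl}_a(T_i)$ or in $\mathrm{cl}_b(T_i)$. Property (P2) for the corresponding profile, together with (2), gives

$$\min(g_j,g'_j)\le C\Phi_z^{i+1}(t).\tag{6}$$

If $i+1<k(a,b)$, then $j\in\mathcal A$. In that case (5) and $t\le\Phi_z^{i+1}(t)$ complete the induction step. If $i+1=k(a,b)$, take $j=0$ in (6). This gives $\min(m,m')\le C\Phi_z^{k(a,b)}(t)\le C\Phi_z^k(t)$. □

*Proof of Lemma 6.* The hypotheses give $z^\gamma\le Cq$ and

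$$t\le C\big\{\sqrt{\delta\Psi(t)/q}+\delta/q\big\}.$$

So either $z^\gamma t\le C\delta$ or $z^\gamma t^2/\Psi(t)\le C\delta$. In the first case $t^D\le t^{1+\gamma}\le C\delta$. For the second case it suffices to prove

$$z^\gamma t^2/\Psi(t)\ge t^D.\tag{7}$$

This is clear if $t=1$. Otherwise write $z=t^y$ with $y\in[0,1]$. When $\Psi=1$, the left side is $t^{2+\gamma y}\ge t^{2+\gamma}$. When $\Psi=z$, it is $t^{2+(\gamma-1)y}\ge t^{\max(2,1+\gamma)}$.

For finite $k$, write $\Phi_z^i(t)=t^{x_i}$. Then $x_0=1$ and

$$x_{i+1}=\max\big\{\kappa x_i,\ \min\big((1+\alpha)y,\ y+\kappa(x_i-y)\big)\big\}.$$

Clearly $x_i\ge\kappa^i$. We also have

$$x_i-y\ge\kappa^i\min(\kappa,1-y).\tag{8}$$

Indeed, (8) holds for $i=0$. If $x_{i+1}\ge(1+\alpha)y$, then $x_{i+1}-y\ge\kappa x_{i+1}\ge\kappa^{i+2}$. Otherwise the recursion forces $x_{i+1}-y\ge\kappa(x_i-y)$. So (8) follows by induction.

We must show that $2+\gamma y-x_k\le D$. Put $y_0=\kappa^k(1-\kappa)$. For $y\le y_0$,

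$$2+\gamma y-x_k\le2+\gamma y_0-\kappa^k=2-\kappa^k(1-\sigma).$$

For $y\ge y_0$, inequality (8) bounds the same quantity by the convex function

$$f(y)=2+(\gamma-1)y-\kappa^k\min(\kappa,1-y).$$

Since $1-y_0\ge\kappa$, its endpoint values are $f(y_0)=2-\kappa^k(1-\sigma)$ and $f(1)=1+\gamma$. This proves (7). □

*Proof of Theorem 2.* Cell statistics depend on policies only through their values at $X_1,\dots,X_n$. Every policy in $\Pi$ has a copy in $\Pi_0$ with the same values there. Acceptance is thus a countable family of conditions. Each is measurable because $\mathcal K_{a,q}$ is compact, so $\widehat\pi_n$ is measurable.

Regret is at most 2. We may therefore assume that $\delta\le1$ and, if $\gamma=0$, that $n>1/\underline p$. Work on the event of Lemma 4. By Lemma 3, $\pi^\star$ is accepted. So is its copy in $\Pi_0$, and hence so is $\widehat\pi_n$.

Consider a cell $B=\{\pi^\star=a,\ \widehat\pi_n=b,\ q/2<p\le q\}$ of positive mass. Its true profile lies in $\mathcal K_{a,q}$ and fits. Since $\widehat\pi_n$ is accepted, some profile in $\mathcal K_{b,q}$ also fits. Lemma 5 gives

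$$\widehat m\le2\min(m,m')+\delta\le C\Psi(t)+\delta.$$

By Lemmas 5 and 6, the regret on $B$ is $V_a-V_b\le C\delta^r$.

There are at most $K^2(1+\log_2n)$ such cells. They cover the disagreement set outside $\{p\le1/n\}$. For $\gamma>0$, Lemma 3 bounds the regret on $\{p\le1/n\}$ by $2Ln^{-1/\gamma}\le2Ln^{-r}$. For $\gamma=0$ that set is null. The event on which Lemma 4 fails contributes at most $2/n$. □

*Proof of Corollary 1.* Theorems 1 and 2 identify the exponent. Direct calculation gives $2-\kappa(1-\sigma)=1/r_\star$. This is at least $1+\gamma$ exactly when $\gamma\le\gamma_\star(\alpha)$. In that range $\sigma<1$, so $2-\kappa^k(1-\sigma)$ increases strictly in $k$. Parts 1 and 2 now follow from Proposition 1(2). Part 3 is immediate from Definition 4. □

## D Proof of Theorem 3

*Part 1.* Say that $a$ *yields* to $b$ if no member of $\mathcal F_a$ contains $b$. At depth one, in every pair of arms one yields to the other.

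For a cell with labels $(a,b,q)$ put $\widehat g=\widehat V_a-\widehat V_b$. Call $\pi$ *unrefuted* if $\widehat g\ge-2\widehat w$ on all its cells. Call a cell *unresolved* if $a$ yields to $b$ and $\widehat g\le2\widehat w$. Let $J(\pi)$ be the maximum of $\min(\widehat w,\widehat m+\delta)$ over the unresolved cells of $\pi$, or zero if there are none.

Let $\widetilde\pi$ be the first policy in $\Pi_0$ that minimizes $J$ among unrefuted policies, with a fixed default if there are none. The minimum is attained because $J$ takes finitely many values. The selection involves countably many comparisons, so it is measurable.

Make the same reductions as in the proof of Theorem 2, and work on the event of Lemma 4. Then $\pi^\star$ is unrefuted. Consider an unresolved cell of $\pi^\star$. If it is null, then $\widehat m+\delta\le2\delta$.

Otherwise, $g_b\le4\widehat w$. Since $a$ yields to $b$, we have $0\in\mathrm{cl}_a(\{b\})$ and $a\notin\chi(\mathcal A)$. Properties (P2) and (P3) give $m\le C\Phi_z(t)\le Cz$, where $t=\min(4\widehat w,z)$. Lemma 6 then gives

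$$\min(\widehat w,\widehat m+\delta)\le C(t+\delta)\le C\delta^r.$$

Hence $J(\widetilde\pi)\le J(\pi^\star)\le C\delta^r$.

On a cell where $\pi^\star=a$ and $\widetilde\pi=b$, we have $|\widehat g|\le2\widehat w$, because both policies are unrefuted. The cell is therefore unresolved for at least one of them. Its regret is at most

$$\min(4\widehat w,2m)\le4\min(\widehat w,\widehat m+\delta)\le C\delta^r.$$

Sum over cells as in the proof of Theorem 2.

*Part 2.* Depth two gives a pair in which neither arm yields. The only sets containing both arms are the pair itself and $\mathcal A$. So we can name the arms $a,b,l$ such that $\chi(\mathcal A)=\{a\}$ and $\chi(\{a,b\})=\{b\}$.

The hypotheses give $0<\sigma_2<1$ and $2-\kappa_2^2(1-\sigma_2)>1+\gamma_2$. Choose $\kappa_1<\kappa_2$, and define $\sigma_1$ by

$$\kappa_1^2(1-\sigma_1)=\kappa_2^2(1-\sigma_2).$$

These values determine $(\alpha_1,\gamma_1)$. If $\kappa_1$ is close enough to $\kappa_2$, continuity gives $\sigma_1\ge\kappa_2\sigma_2>0$ and $2-\kappa_1^2(1-\sigma_1)>1+\gamma_1$. Both parameter pairs then have $D=2-\kappa_2^2(1-\sigma_2)$.

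Use the scheme

$$G_l=\epsilon^{\kappa_1},\qquad G_0=\epsilon^{\kappa_1\kappa_2},\qquad\rho=G_0^{\sigma_2},$$
$$S^a_0=\mathcal A,\quad S^a_l=S^a_b=\{a\},\qquad S^b_0=S^b_l=\{a,b\},\quad S^b_a=\{b\}.$$

On side $a$, type 0 is exempt from (1). The other types have $\theta^a_b=1$ and $(\theta^a_l)^{\alpha_1}=\epsilon^{\alpha_1(1-\kappa_1)}=G_l$. Their weights satisfy $G_j^{\sigma_1}\le\epsilon^{\kappa_1\sigma_1}\le\rho$. So side $a$ is $(\alpha_1,\gamma_1)$-admissible.

On side $b$ we have $\theta^b_a=\theta^b_l=1$ and $(\theta_0^b)^{\alpha_2}=\epsilon^{\kappa_1(1-\kappa_2)\alpha_2}=G_0$. All weights satisfy $G_j^{\sigma_2}\le\rho$. So side $b$ is $(\alpha_2,\gamma_2)$-admissible.

Finally, $\rho\epsilon^2/G\le\epsilon^{1/r'}$. Apply Lemma 2 with $\epsilon=n^{-r'}$. Since $\kappa_1<\kappa_2$ and $\sigma_2<1$, we have $r'<r$. □

## E Verification Note

The proofs are not machine-checked. Beyond elementary probability, they use Sauer's lemma and the two published inequalities stated in the proofs of Lemmas 2 and 4. They do not rely on any theorem of the source paper.

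## References

K. J. Arrow. Rational choice functions and orderings. *Economica*, 26:121–127, 1959.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. *Conference on Learning Theory*, 2014.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions, 2019. arXiv:1910.12756.

CausalSmith. A lower-bound calibration for joint margin–overlap decay in offline policy learning. Manuscript, August 2026.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 50(6), 2022.

S. Hanneke, H. Wang, and M. Xu. Optimal learning under Tsybakov noise, 2026. arXiv:2608.08416.

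Y. Hu, N. Kallus, and X. Mao. Fast rates for contextual linear optimization. *Management Science*, 68(6), 2022. arXiv:2011.03030.

K. Ji, Q. Di, Q. Zhao, H. Zhao, and Q. Gu. Bandits with multiple optimal arms: minimax regret and non-adaptivity, 2026. arXiv:2609.38659.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86(2):591–616, 2018.

J. Liu, H. Qin, J. Liu, M. C. Chou, and J.-S. Pang. Offline policy learning with weight clipping and Heaviside composite optimization, 2026. arXiv:2601.12117.

A. Luedtke and A. Chambaz. Faster rates for policy learning, 2017. arXiv:1704.06431.

A. Mallik, B. Sen, M. Banerjee, and G. Michailidis. Threshold estimation based on a p-value framework in dose-response and regression settings. *Biometrika*, 98(4), 2011.

C. F. Manski. Statistical treatment rules for heterogeneous populations. *Econometrica*, 72(4):1221–1246, 2004.

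P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1):135–166, 2004.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.
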